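# A Tight Bound on the Cost of Detecting Mutual Information and its Application to Independence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suzuki's estimator of mutual information sorts $n$ observations and evaluates $2^u\times 2^u$ quantile histograms in $O(n\log n)$ time. This paper determines how far the number of comparisons in such a test can be reduced. The task is to distinguish independence from mutual information at least $\eta$ in histogram $u$, with error probability at most $1/3$, for large $u$ and $\eta\le 1/200$. It requires order $n_*=2^u/\eta$ observations. We prove that, with $n\ge Cn_*$ observations, the least number of comparisons is of order $n_*\max\{\sqrt u,\ un_*/n\}$. The lower bound holds for every adaptive test that asks arbitrary yes/no questions about a bounded number of observations at a time. The upper bound uses only comparisons, with ties broken at random, and assumes nothing about the distribution. For Hölder copula densities of exponent at most one, it follows that every such test with the minimax sample size needs order $n\log n$ questions. A linear number suffices exactly when the sample is larger by a factor of order at least $\sqrt{\log n}$.

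**Keywords:** mutual information; independence testing; histogram; comparison complexity; decision tree; lower bound

## 1. Introduction

A test of independence consumes both data and computation. Lower bounds on the amount of data are well understood. Computation is usually described only by the running time of a particular method, and for many methods this is $O(n\log n)$, the time needed to sort $n$ observations.

Suzuki [1] proposed one such method. He divides each of $X$ and $Y$ into $2^u$ bins of nearly equal frequency, computes the empirical mutual information $I_n^{(u)}$, and maximizes

$$I_n^{(u)}-\frac{(2^u-1)^2}{2n}\log n \tag{1}$$

over $u$. With probability one, the resulting estimate is zero for large $n$ if and only if $X$ and $Y$ are independent. He regards its speed as its main advantage over the Hilbert-Schmidt independence criterion (HSIC) [2].

Is the factor $\log n$ in the running time necessary? The lower bound for sorting does not answer this question, because a test need not compute any particular statistic. Consistency does not answer it either, since a test that reads only $\sqrt n$ of the observations can still be consistent. We must fix the dependence to be detected. The natural choice for Equation (1) is

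$$I(X_u,Y_u)\ge\eta, \tag{2}$$

where $I(X_u,Y_u)$ is the true mutual information of histogram $u$.

In this paper, we prove that the least number of comparisons needed to distinguish Equation (2) from independence is of order

$$T_*(n):=n_*\max\Big\{\sqrt u,\ \frac{u\,n_*}{n}\Big\},\qquad n_*:=\frac{2^u}{\eta}, \tag{3}$$

provided that $u$ is large, $\eta\le1/200$, and $n$ is at least a sufficiently large multiple of $n_*$. A test with the optimal sample size must therefore spend order $u$ comparisons per observation, as many as it takes to find the bin of every observation. A test with $\sqrt u$ times as many observations can make $\sqrt u$ times fewer comparisons in total.

The lower bound allows the test to choose, at each step, any few observations and any yes/no question about them. It thus covers comparisons of coordinates, as in [1] and in fast rank tests [3], comparisons of distances, as in nearest neighbor methods [4], and binary digits of kernel values.

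The difficulty is that questions about several observations make these observations dependent given the answers. We show that an observation that appears in few questions usually remains hard to locate even if all the others are revealed. Coincidences between two such observations can then be removed from the relevant statistic without changing its conditional mean.

Section 2 defines the problem and reviews earlier bounds. Section 3 proves the lower bound and constructs a test that attains it. Section 4 applies the results to smooth densities and to strongly consistent testing, and Section 5 lists the remaining questions. One lemma is proved in the Appendix.

Logarithms are binary. The letters $c,C$ and the constants in $O(\cdot)$ denote positive absolute constants unless stated otherwise, and may change between occurrences.

## 2. Background

This section fixes the model and recalls the results on which we build.

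### 2.1. Histograms and Questions

Let $X,Y$ be arbitrary real random variables. If $F$ is the distribution function of $X$, put

$$U:=F(X-)+\zeta\,\{F(X)-F(X-)\},$$

where $\zeta$ is an independent uniform variable. Define $V$ from $Y$ in the same way, using another uniform variable. Then $U$ and $V$ are uniform, $X$ is almost surely a function of $U$, and $Y$ is almost surely a function of $V$ [5]. Hence $X,Y$ are independent if and only if the law $P$ of $(U,V)$ is the Lebesgue measure $\lambda$ on $(0,1]^2$.

Set $X_u:=\lceil2^uU\rceil$ and $Y_u:=\lceil2^uV\rceil$. For continuous marginals, these are the population histograms of [1]. At an atom we break ties at random, whereas [1] moves the boundary. Two values of $U$ can be compared using two comparisons of the values of $X$. We may therefore assume that the observations $Z_1,\dots,Z_n$ are drawn independently from $P$. Pairing the first coordinate of one observation with the second coordinate of another gives a point drawn from $\lambda$.

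A *question of arity $r$* is a measurable $\{0,1\}$-valued function of at most $r$ specified observations. A comparison has arity two. A *test* asks at most $T$ questions and then accepts or rejects independence. Each question may depend on the earlier answers and on random numbers. Observations may be revisited, and all other computation is free.

We say that the test *detects* $(u,\eta)$ if it rejects with probability at most $1/3$ under independence, and with probability at least $2/3$ whenever Equation (2) holds.

### 2.2. Earlier Bounds

When the bins are observed directly, testing a $k\times k$ table for independence at total variation distance $\varepsilon$ takes order $k/\varepsilon^2$ observations [6]. Testing for mutual information $\eta$ takes $k/\eta$ observations up to logarithmic factors [7,8]. For smooth densities, minimax rates are given in [9]. Our hard distributions are of the usual type introduced for such bounds, as in Paninski [10].

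The closest work is that of Diakonikolas, Gouleakis, Kane, and Rao [11], in whose model each question is addressed to one machine. With one observation per machine, they test uniformity on $K$ symbols using $O(\sqrt{K\log K}/\varepsilon^2)$ bits. They prove a matching lower bound, and a trade-off with the sample size, in a restricted parameter range and for protocols that never return to a machine. The form of Equation (3) thus has a precedent there. Their closeness test also saves bits by keeping only a random part of the domain.

The testing bounds of Acharya et al. [12] likewise concern protocols that visit each observation once. Li and Lyu [13] allow several passes over a stream. Their bound on the product of memory, sample size, and number of passes is $K/\varepsilon^2$ up to logarithmic factors.

These results do not give Equation (3). A comparison involves two observations, and sorting returns to each observation many times. Moreover, membership in a random set of bins cannot be decided cheaply by comparisons. We know of no earlier tight bound for comparisons, or for adaptively chosen overlapping groups of observations.

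### 2.3. Comparing Two Poisson Samples

For a signed measure $\mu$ and a finite partition $\mathcal G$, write $\|\mu\|_{\mathcal G}^2:=\sum_{R\in\mathcal G}\mu(R)^2$. Let $Q$ be a finite measure, and let $A_R,A'_R$ be the counts in $R$ of independent Poisson processes with intensities $tQ$ and $t\lambda$. Chan et al. [14] use the statistic

$$S:=\sum_{R\in\mathcal G}\{(A_R-A'_R)^2-A_R-A'_R\}.$$

For Poisson means $a,b$, a summand has mean $(a-b)^2$ and variance $4(a-b)^2(a+b)+2(a+b)^2$. Thus, if $D=\|Q-\lambda\|_{\mathcal G}$ and $\|\lambda\|_{\mathcal G}\le\beta$, then

$$ES=t^2D^2,\qquad \operatorname{Var}S\le4t^3D^2(D+2\beta)+2t^2(D+2\beta)^2 .$$

Suppose that $t_0\le t\le16t_0$, where

$$t_0=C(\beta+\gamma)/\gamma^2. \tag{4}$$

By Chebyshev's inequality, comparing $S$ with $t_0^2\gamma^2/2$ distinguishes $D=0$ from $D\ge\gamma$ with error probability at most $1/4$.

## 3. The Cost of Detecting Mutual Information

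In this section, we prove two claims:

1. Every test of bounded arity needs order $T_*(n)$ questions (Theorem 1).
2. Order $T_*(n)$ comparisons suffice (Theorem 2).

Throughout, $u_0$ is a sufficiently large absolute constant.

### 3.1. Lower Bound

Let $Z_1,\dots,Z_n$ be independent with law $P$, and divide the sample space into $K\ge256$ cells of probability $1/K$. Write $q(z)$ for the cell of $z$. Let $g$ be an $\mathbb R^K$-valued function with mean zero, such that $g(z)$ vanishes outside coordinate $q(z)$ and has absolute value at most one there. Put

$$g_i:=g(Z_i),\qquad w_{ij}:=\langle g_i,g_j\rangle,\qquad W:=\sum_{i\ne j}w_{ij}.$$

All sums over pairs are over ordered pairs. The statistic $W$ is a signed count of the pairs that share a cell. The following lemma bounds how much of its variance the answers can explain.

**Lemma 1.** *Let $\tau$ be the sequence of answers of a deterministic test with at most $T$ questions of arity $r$. If $r\le K^{1/8}$ and $n\le rT$, then*

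$$E\big(E[W\mid\tau]\big)^2\le\Psi:=\min\Big\{\frac{2n^2}{K},\ \frac{Crn}{K}\Big(\frac{T}{\log K}+K^{1/4}\log K\Big)\Big\}.$$

**Proof.** Let $b_{ij}$ be the indicator of $q(Z_i)=q(Z_j)$. Then $|w_{ij}|\le b_{ij}$ and $Eb_{ij}=1/K$. Since $g$ has mean zero, terms $w_{ij}$ belonging to different unordered pairs are orthogonal. Hence $EW^2\le2n^2/K$, which gives the first bound.

For the second bound, set

$$d:=\lfloor\tfrac18\log K\rfloor,\qquad \delta:=K^{-3/4},\qquad \Delta:=rd .$$

*Step 1: hidden observations.* The answers $\tau$ determine which questions were asked. Call distinct indices *adjacent* if they appear in a common question. Let $A_i$ be the set of values $z$ for which all these questions keep their answers when $Z_i$ is replaced by $z$. We use two properties of this set:

- Given $\tau$, the set $A_i$ is a function of the observations adjacent to $i$.
- Given $\tau$ and all observations other than $Z_i$, the law of $Z_i$ is $P(\,\cdot\mid A_i)$.

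Write $E_i$ for expectation under the latter conditioning. Let $p_i$ be the corresponding distribution of $q(Z_i)$, and let $v_i:=E_ig_i$. Then $|v_i(q)|\le p_i(q)$ for each cell $q$.

Call $i$ *hidden*, and put $H_i=1$, if it appears in at most $d$ questions and $P(A_i)\ge K^{-1/4}$. Otherwise put $H_i=0$. If $i$ is hidden, then $p_i(q)\le\delta$ for all $q$, and at most $\Delta$ indices are equal or adjacent to $i$.

At most $rT/d$ indices appear in more than $d$ questions. If all observations other than $Z_i$ are fixed, the test branches only at questions that involve $i$. Consequently, at most $2^d$ of the possible answer sequences contain $d$ or fewer such questions. Those with $P(A_i)<K^{-1/4}$ have total probability at most $2^dK^{-1/4}\le K^{-1/8}$. Therefore

$$D:=E\sum_i(1-H_i)\le\frac{rT}{d}+nK^{-1/8}\le\frac{CrT}{\log K}. \tag{5}$$

*Step 2: coincidences between hidden observations.* Let $f_{ij}$ be the indicator that $i,j$ are distinct, nonadjacent, and both hidden. Given $\tau$, for nonadjacent $i\ne j$, the quantities $H_i,H_j,p_i,p_j,v_i,v_j$ involve neither $Z_i$ nor $Z_j$. Applying $E_i$ and then $E_j$ gives

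$$E f_{ij}b_{ij}=E f_{ij}\langle p_i,p_j\rangle .$$

There are at most $n\Delta$ pairs of hidden indices that are equal or adjacent, and each has $\langle p_i,p_j\rangle\le\delta$. By the Cauchy–Schwarz inequality,

$$\sum_{i\ne j}f_{ij}\langle p_i,p_j\rangle\ge\Big\|\sum_iH_ip_i\Big\|_2^2-n\Delta\delta\ge\frac1K\Big(\sum_iH_i\Big)^2-n\Delta\delta .$$

We also have $E(\sum_iH_i)^2\ge n^2-2nD$ and $E\sum_{i\ne j}b_{ij}\le n^2/K$. Subtracting, we obtain

$$E\sum_{i\ne j}(1-f_{ij})b_{ij}\le\frac{2nD}{K}+n\Delta\delta. \tag{6}$$

*Step 3: removing these coincidences.* Define

$$w'_{ij}:=f_{ij}\langle g_i-v_i,\ g_j-v_j\rangle,\qquad W':=\sum_{i\ne j}w'_{ij}.$$

By the observation at the start of Step 2,

$$E_iw'_{ij}=E_jw'_{ij}=0. \tag{7}$$

Thus $E[W'\mid\tau]=0$, and $E(E[W\mid\tau])^2\le E(W-W')^2$.

If $\{k,l\}\ne\{i,j\}$, then one of $i,j$ lies outside $\{k,l\}$, so Equation (7) gives $Ew_{kl}w'_{ij}=0$. Hence

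$$E(W-W')^2=2\sum_{i\ne j}E(w_{ij}-w'_{ij})^2+\sum_{\substack{i\ne j,\ k\ne l\\ \{k,l\}\ne\{i,j\}}}Ew'_{ij}w'_{kl}. \tag{8}$$

When $f_{ij}=1$, each of $\langle g_i,v_j\rangle$, $\langle v_i,g_j\rangle$, and $\langle v_i,v_j\rangle$ has absolute value at most $\delta$. It follows that

$$(w_{ij}-w'_{ij})^2\le(1-f_{ij})b_{ij}+9\delta^2,\qquad |w'_{ij}|\le H_iH_j(b_{ij}+3\delta). \tag{9}$$

To bound the last sum in Equation (8), fix $\tau$ and a pair $i,j$. We may assume that each of $i,j$ appears in at most $d$ questions, since otherwise $w'_{ij}=0$. If $k$ is neither equal nor adjacent to either of them, then $w'_{ij}$ does not involve $Z_k$, and the term has conditional mean zero by Equation (7). The same holds for $l$. At most $4\Delta^2$ pairs $k,l$ remain.

In each remaining pair, one index, say $k$, lies outside $\{i,j\}$. Since $H_kE_kb_{kl}\le\delta$, Equation (9) gives

$$E_k|w'_{ij}w'_{kl}|\le(b_{ij}+3\delta)\,H_kE_k(b_{kl}+3\delta)\le4\delta(b_{ij}+3\delta).$$

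As $1/K\le\delta$, the last sum in Equation (8) is at most $64\Delta^2n^2\delta^2$. Combining this with Equations (6) and (9), we find

$$E(W-W')^2\le\frac{4nD}{K}+2n\Delta\delta+82\Delta^2n^2\delta^2 .$$

The first term is bounded by Equation (5), and the second equals $2(rn/K)dK^{1/4}$. Since $n\le rT$ and $r^2\le K^{1/4}$, the third is at most $82(rn/K)Td^2K^{-1/4}=O(rnT/(K\log K))$. This proves the lemma. □

**Theorem 1.** *Let $u\ge u_0$, $0<\eta\le1/200$, and $r\le2^{u/5}$. If a test with $n$ observations and $T$ questions of arity $r$ detects $(u,\eta)$, then*

$$n\ge c\,n_*\qquad\text{and}\qquad T\ge\frac cr\,T_*(n).$$

*This holds even if the test is required to work only for densities on the unit square that have uniform marginals and take values in $[1/2,3/2]$.*

**Proof.** A test touches at most $rT$ observations. Numbering them in order of first use, we may replace $n$ by $n':=\min\{n,rT\}$.

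Divide the unit square into $K=4^{u-1}$ square cells of side $2^{1-u}$. Then $r\le K^{1/8}$. For $\theta\in[-1/2,1/2]^K$, consider the density

$$p_\theta(z):=1+\theta_{q(z)}\varphi(z),\qquad \varphi(x,y):=\sin(2^u\pi x)\sin(2^u\pi y). \tag{10}$$

Its marginals are uniform, and each cell has probability $1/K$. Cell $q$ consists of four bins of histogram $u$, two with each of the probabilities $4^{-u}(1\pm4\theta_q/\pi^2)$. From $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$, we obtain

$$I(X_u,Y_u)\ge\frac{8}{\pi^4K}\sum_q\theta_q^2 .$$

Let $\xi_1,\dots,\xi_K$ be independent and uniform on $[-1,1]$, and take $\theta=\varepsilon\xi$ with $\varepsilon^2=50\eta\le1/4$. For large $K$, we have $K^{-1}\sum_q\xi_q^2\ge1/4$ with probability at least $0.9$, and then $I(X_u,Y_u)\ge\eta$. Writing $G(\theta)$ for the probability of rejection, we get

$$EG(\varepsilon\xi)-G(0)\ge0.6-1/3>1/4. \tag{11}$$

Fix the random numbers of the test so that the difference still exceeds $1/4$.

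We next express this difference through second derivatives. The idea of doing so along a random path is used by Raz and Tal [15] and by Chattopadhyay et al. [16]. Here $G$ is a polynomial, and integration by parts in each $\xi_q$ gives

$$\frac{d}{dt}EG(t\xi)=t\,E\sum_q\frac{1-\xi_q^2}{2}\,\partial_q^2G(t\xi). \tag{12}$$

For fixed $\xi$ and $\theta=t\xi$, define

$$g(z)_q:=\tfrac12\sqrt{1-\xi_q^2}\ \mathbf 1\{q(z)=q\}\,\frac{\varphi(z)}{p_\theta(z)} .$$

Under $p_\theta$, this function satisfies the assumptions of Lemma 1. Differentiating $\prod_ip_\theta(z_i)$ twice shows that the sum in Equation (12) equals $2E_\theta[\mathbf 1\{\text{reject}\}W]$. The decision is a function of $\tau$, so this is at most $2\sqrt\Psi$. Integrating over $0\le t\le\varepsilon$ and using Equation (11), we obtain $50\eta\sqrt\Psi\ge1/4$.

The first bound in Lemma 1 now gives $n'\ge cn_*$. In particular, $T\ge n'/r\ge cK^{3/8}$, so $K^{1/4}\log K=O(T/\log K)$. The second bound then gives

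$$r\,n'\,T\ge c\,u\,n_*^2 .$$

Using $n'\le n$ and $n'\le rT$ in turn yields the two terms of Equation (3). □

### 3.2. Proposed Algorithm

The test selects a few small boxes, discards the observations outside them after a few comparisons, and examines the rest closely. It faces two obstacles. The true quantiles are unknown, and sorting enough observations to locate all of them may already exceed the budget. In addition, the dependence may be concentrated in a small region that a random box would miss.

The following local test deals with the first obstacle. An *$m$-grid* is a product of two partitions of $(0,1]$, each consisting of at most $4m$ intervals of length at most $2/m$.

**Lemma 2.** *Let $m\ge2$ be a power of two, let $0<\gamma\le1$, and put $N(m,\gamma):=1/(m\gamma^2)+1/\gamma$. Suppose that we receive independent Poisson processes on $(0,1]^2$ with intensities $\omega C_1NQ$ and $\omega C_1N\lambda$. Here $C_1$ is a suitable absolute constant, while the finite measure $Q$ and the number $\omega\in[1,16]$ are unknown. There is a test using only comparisons such that:*

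1. *if $Q=\lambda$, it accepts with probability at least $3/4$ and makes $O(N\log m)$ comparisons on average;*
2. *if $\|Q-\lambda\|_{\mathcal G}\ge\gamma$ for some $m$-grid $\mathcal G$, it rejects with probability at least $3/4$.*

The proof is given in the Appendix.

For the second obstacle, we trade the number of boxes against the effort spent on each, as in Levin's work investment strategy [17]. We also shrink the boxes as their number grows, which avoids the loss of a logarithmic factor.

Let $L$ be a power of two with $1\le L\le\sqrt u$. Put $J:=2\log L$ and $\psi(z):=\min\{z^2,z^{6/5}\}$. For $0\le j\le J$, set

$$L_j:=2^jL,\qquad m_j:=\frac{2^u}{L_j},\qquad \alpha_j:=\frac1{4(j+1)^2},$$

$$k_j:=\Big\lceil\frac{40\cdot8^j}{\alpha_j}\Big\rceil,\qquad \gamma_j:=\frac{\psi^{-1}(c_0\eta\alpha_j8^j)}{4m_j},$$

where $c_0\le1$ is a small absolute constant. Note that $\sum_j\alpha_j<1/2$. For $u\ge u_0$ and $\eta\le1$, we have $m_j\ge2$ and $\gamma_j\le1$. The test has three steps:

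1. Sort $CL^6$ observations on each axis, and cut each axis at the empirical quantiles into $L_J=L^3$ intervals. Merging neighbors in pairs gives $L_j$ intervals for every $j$. Their products are the *boxes of level $j$*.
2. For each $j$, choose $k_j$ boxes of level $j$ independently and uniformly. Draw Poisson samples of mean size $4L_j^2C_1N(m_j,\gamma_j)$ from $P$ and from $\lambda$. Find the points in the chosen boxes by binary search among the endpoints of these boxes.
3. In each chosen box, run the local test with parameters $m_j,\gamma_j$. Repeat with fresh samples $C(j+1)$ times and take the majority. Reject independence if some box rejects.

### 3.3. Properties

We first show that one of the levels is likely to find the dependence, however it is distributed.

**Lemma 3.** *Let $\nu$ be a probability distribution on the boxes of level $J$. For a box $B$ of level $j$, put $h(B):=L_j^2\nu(B)$. For some $j$, at least a fraction $\alpha_j8^{-j-1}$ of the boxes of level $j$ satisfy $h(B)\ge\alpha_j8^j$.*

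**Proof.** Draw a box from $\nu$. Let $h_j$ be the value of $h$ at the box of level $j$ containing it, and put $h_{-1}:=1$. For $j\ge1$, the event $h_j<\alpha_jh_{j-1}$ means that the box has less than $\alpha_j/4$ of the mass of its parent. Each parent has four children, so this event has probability at most $\alpha_j$. The same bound holds for $j=0$, where there are $L^2$ boxes. With probability at least $1/2$, none of these events occurs.

Since $h_J\le L_J^2=8^J$, there is a first $j\ge0$ with $h_j\le8^{j+1}$, and it satisfies $h_{j-1}\ge8^j$. Thus, with probability at least $1/2$, some $j$ has $\alpha_j8^j\le h_j\le8^{j+1}$. For some fixed $j$, this event has probability at least $\alpha_j$. Each box involved has mass at most $8^{j+1}/L_j^2$, and the claim follows. □

**Theorem 2.** *Let $u\ge u_0$, $0<\eta\le1$, and $n\ge Cn_*$. There is a test that detects $(u,\eta)$ using at most $n$ observations and $O(T_*(n))$ comparisons.*

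**Proof.** We show that $O(Ln_*)$ observations and $O(un_*/L)$ comparisons suffice. The theorem follows by taking the largest admissible $L$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.99$ all intervals of level $J$ have length between $1/(2L_J)$ and $2/L_J$. Fix an outcome of Step 1 with this property. The corresponding bounds then hold at every level.

For a box $B$ of level $j$, let $Q_B$ be the measure $P|_B/\lambda(B)$ rescaled to the unit square. The points in $B$ form the input of Lemma 2, with $Q=Q_B$ and $\omega=4L_j^2\lambda(B)\in[1,16]$. When either case of that lemma applies, the majority vote reduces the error probability to $\alpha_j/(100k_j)$. Under independence, the test therefore rejects with conditional probability at most $0.01$.

*Power.* Suppose that $I(X_u,Y_u)\ge\eta$. Let $\mathcal G$ be the common refinement of histogram $u$ and the boxes of level $J$. For a rectangle $R$, put $z_R:=4^u|P(R)-\lambda(R)|$.

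Since $t\ln t-t+1\le C\psi(|t-1|)$ for $t\ge0$, the sum of $4^{-u}\psi(z_R)$ over the bins of histogram $u$ is at least $c\eta$. For large $u$, each bin splits into at most four members of $\mathcal G$. As $\psi(z/4)\ge\psi(z)/16$, we obtain

$$\Phi:=4^{-u}\sum_{R\in\mathcal G}\psi(z_R)\ge c\eta .$$

Let $\nu(B)$ be the share of this sum contributed by $B$, and take $j$ from Lemma 3. With probability at least $1-e^{-5}$, one of the $k_j$ chosen boxes has $h(B)\ge\alpha_j8^j$.

Each side of this box contains at most $2m_j+L^2\le4m_j$ intervals of $\mathcal G$. After rescaling, they have length at most $2/m_j$, so they form an $m_j$-grid $\mathcal G_B$. Put $\chi^2:=m_j^{-2}\sum_{R\subset B}z_R^2$, where $R$ runs over $\mathcal G$. There are at most $16m_j^2$ terms, and Hölder's inequality gives

$$\Phi\,h(B)=m_j^{-2}\sum_{R\subset B}\psi(z_R)\le\min\{\chi^2,\ 16^{2/5}\chi^{6/5}\}\le4\psi(\chi).$$

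For small enough $c_0$, it follows that

$$\|Q_B-\lambda\|_{\mathcal G_B}=\frac{4^{-u}m_j\chi}{\lambda(B)}\ge\frac{\chi}{4m_j}\ge\gamma_j .$$

This box therefore rejects with probability at least $0.99$.

*Cost.* Put $t_j:=c_0\eta\alpha_j8^j$. Treating $t_j\le1$ and $t_j>1$ separately, we find

$$N_j:=N(m_j,\gamma_j)\le20m_j\max\{t_j^{-1},t_j^{-5/6}\}=O\Big(\frac{n_*}{L}(j+1)^22^{-7j/2}\Big).$$

Step 1 costs $O(u^3\log u)=O(n_*)$. In Step 2, each point needs $O(\log k_j)=O(j+1)$ comparisons. Including repetitions, the expected numbers of observations and comparisons in that step are of order at most

$$\sum_j(j+1)^2L_j^2N_j=O\Big(Ln_*\sum_j(j+1)^42^{-3j/2}\Big)=O(Ln_*).$$

Under independence, the expected number of comparisons in Step 3 is of order at most

$$\sum_j(j+1)k_jN_ju=O\Big(\frac{un_*}{L}\sum_j(j+1)^52^{-j/2}\Big)=O\Big(\frac{un_*}{L}\Big).$$

Note that $Ln_*\le un_*/L$. Finally, we stop and reject if the number of observations or comparisons would exceed $100$ times its bound. This makes both bounds deterministic and cannot reduce the power. By Markov's inequality, it adds at most $0.02$ to the error under independence. Both error probabilities remain below $1/3$. □

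## 4. Application to Independence Tests

### 4.1. Smooth Densities

For $0<s\le1$, let $\mathcal H_s$ be the set of densities on the unit square with uniform marginals and $|p(z)-p(z')|\le\|z-z'\|^s$. In this class, the result can be stated without reference to a histogram.

**Corollary 1.** *Fix $s\in(0,1]$ and $r\ge2$, let $\eta$ be sufficiently small, and put $n_s:=\eta^{-1-1/(2s)}$. Distinguishing $I(X,Y)=0$ from $I(X,Y)\ge\eta$ in $\mathcal H_s$, with error probability at most $1/3$, requires $n\ge cn_s$ observations. For $n\ge Cn_s$, the least number of questions of arity $r$ is of order*

$$n_s\max\Big\{\sqrt{\log n_s},\ \frac{n_s\log n_s}{n}\Big\},$$

*and comparisons attain this order. The constants depend only on $s$ and $r$.*

**Proof.** The function $\varphi$ in Equation (10) vanishes on the cell boundaries. Hence the densities used in Theorem 1 satisfy

$$|p_\theta(z)-p_\theta(z')|\le\varepsilon\min\{2,\ \pi2^u\|z-z'\|\}\le\pi\varepsilon2^{us}\|z-z'\|^s .$$

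Take the largest $u$ with $\pi\varepsilon2^{us}\le1$. Then $2^u$ is of order $\eta^{-1/(2s)}$. Since $I(X,Y)\ge I(X_u,Y_u)$, the proof of Theorem 1 gives both lower bounds.

Conversely, let $p\in\mathcal H_s$ have $I(X,Y)\ge\eta$, and let $\bar p$ be its average over the bins of histogram $u$. Then $p\le3$ and $\|p-\bar p\|_2\le2^{1/2-us}$. On $[0,3]$ we have $(t-1)^2/6\le t\ln t-t+1\le(t-1)^2$. Consequently, $\|p-1\|_2^2\ge c\eta$ and $I(X_u,Y_u)\ge c\|\bar p-1\|_2^2$. Choosing $2^{-us}$ to be a sufficiently small multiple of $\sqrt\eta$ gives $I(X_u,Y_u)\ge c\eta$, and Theorem 2 applies. □

For example, consider Lipschitz densities. With $n$ observations, the smallest detectable mutual information is of order $n^{-2/3}$, and every test of bounded arity that attains this order asks order $n\log n$ questions or more. With $O(n)$ questions, the smallest detectable value is of order $n^{-2/3}(\log n)^{1/3}$.

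### 4.2. Unknown Resolution

Suzuki's estimator needs no prior knowledge of $u$ or $\eta$, and its decision is eventually correct with probability one. Both properties can be kept with a linear number of comparisons.

**Corollary 2.** *There are tests using $n$ observations and at most $n$ comparisons that, for every distribution of $(X,Y)$, almost surely make only finitely many errors about independence. For large $n$, they reject with probability at least $1-n^{-3}$ whenever some $u\ge u_0$ satisfies*

$$\eta_{n,u}:=\frac{C\,2^u\log^3n}{n}\le\min\{1,\ I(X_u,Y_u)\}.$$

**Proof.** For each $u\ge u_0$ with $\eta_{n,u}\le1$, run the test of Theorem 2 with $\eta=\eta_{n,u}$ and $L=1$. Take the majority of $O(\log n)$ independent runs, so that its error probability is at most $n^{-3}$. Reject if some $u$ rejects. There are at most $\log n$ values of $u$, and each run costs $O(n/(C\log^2n))$. The total is at most $n$ when $C$ is large.

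Under independence, the error probability is at most $n^{-3}\log n$. Under dependence, $I(X_u,Y_u)>0$ for some fixed $u\ge u_0$, because the dyadic squares determine $P$. For this $u$, we have $\eta_{n,u}\to0$. In both cases, the Borel–Cantelli lemma completes the proof. □

This detection threshold grows like $2^u$, whereas the penalty in Equation (1) grows like $4^u$.

### 4.3. Execution Time

Theorem 1 bounds the running time of any program that accesses the data through yes/no questions of bounded arity. This includes every rank test that obtains its ranks by comparisons. It also includes kernel methods, if a kernel value read to $b$ binary digits is charged as $b$ questions.

The theorem does not bound the time on a machine that reads a bin number of $u$ bits in one step, or that branches on an exact sum of many observations. Theorem 2 counts comparisons only. Its constants are large, and we make no claim about its speed at practical sample sizes.

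## 5. Concluding Remarks

We determined, up to constant factors, the trade-off between observations and comparisons in detecting a small amount of mutual information in a fine quantile histogram. For the smoothness classes of Section 4.1, the $O(n\log n)$ cost of [1] cannot be improved by a test with the optimal sample size, even if comparisons are replaced by arbitrary questions of bounded arity. A linear cost requires a sample that is larger by a factor of order $\sqrt{\log n}$, and this factor suffices.

Three questions remain. We do not know whether the factor $1/r$ in Theorem 1 is necessary when $r$ grows. We have not optimized the factor $\log^3n$ in Corollary 2, so the exact price of an unknown resolution is open. Finally, Theorem 1 applies to estimating $I(X_u,Y_u)$ with error less than $\eta/2$, but Theorem 2 provides only a test. The number of comparisons needed for estimation is still to be determined.

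## Appendix

**Proof of Lemma 2.** We apply the statistic of Section 2.3 on nested random grids. Testing at several resolutions in order to handle unknown intervals is an idea of Diakonikolas, Kane, and Nikishkin [18].

By random thinning, we split the input into independent batches. A batch of *size* $t$ consists of processes with intensities $\omega tQ$ and $\omega t\lambda$. The sizes used below sum to $O(N)$, which determines $C_1$. All intervals are open on the left and closed on the right.

*The random grids.* Let $M=2^A$ be the least power of two that is at least $C_2/\gamma$, where $C_2$ is a large constant, and put $a_0:=\min\{A,\log m\}$. Choose $M-1$ points at random from the $\lambda$-process of a batch of size $2M$, and call them *pivots*. If there are too few points, which has probability at most $0.01$, accept. Otherwise the pivots are independent and uniform.

Sort the pivots on each axis. For $a_0\le a\le A$, let $\mathcal D_a$ be the partition of the first axis into $2^a$ intervals at every $2^{A-a}$-th pivot. Put $\ell_a^2:=\sum_{D\in\mathcal D_a}|D|^2$. Primes denote the corresponding objects on the second axis, which are independent of those on the first. Each length $|D|$ has the beta distribution with parameters $2^{A-a}$ and $M-2^{A-a}$, so $E\ell_a^2\le2^{1-a}$.

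Write $\|\cdot\|_{a,b}$ for the norm on $\mathcal D_a\times\mathcal D'_b$, and put $\rho:=a+b-2a_0$. At most $\rho+1$ pairs have a given $\rho$. By Markov's inequality and $\sum_\rho(\rho+1)2^{-\rho/4}<\infty$, with probability at least $0.99$,

$$\|\lambda\|_{a,b}=\ell_a\ell'_b\le\beta_\rho:=C2^{-a_0-3\rho/8}\quad\text{for all }a,b. \tag{A1}$$

*One of the grids retains the signal.* Put $\mu:=Q-\lambda$, and suppose that $\|\mu\|_{\mathcal G}\ge\gamma$ for an $m$-grid $\mathcal G$. We claim that, with probability at least $0.98$,

$$\|\mu\|_{a,b}\ge\tilde\gamma_\rho:=c\gamma2^{-\rho/16}\quad\text{for some }a,b. \tag{A2}$$

Denote the members of $\mathcal G$ by $F\times F'$. Choose numbers $f_{FF'}$ with $\sum f_{FF'}^2=1$ and $\sum f_{FF'}\mu(F\times F')\ge\gamma$.

Decompose each $F$ into the maximal members of $\bigcup_a\mathcal D_a$ contained in it, and at most two leftover pieces. A maximal member from $\mathcal D_a$ has *type* $a$, and a leftover piece has type $*$. Each leftover piece lies in a member of $\mathcal D_A$ that contains an endpoint of an interval of $\mathcal G$ in its interior. Call such members *cut*.

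For $a>a_0$, there are at most two pieces of type $a$ in $F$. Let $n_F$ be two plus the number of pieces of type $a_0$, so that $n_F$ bounds the number of pieces of every type. Each member of $\mathcal D_{a_0}$ contains $M2^{-a_0}$ pivots if we count the point $1$ as a pivot. Hence

$$En_F\le2+\frac{1+2M/m}{M2^{-a_0}}\le5 .$$

Thus $\Gamma^2:=\sum f_{FF'}^2n_Fn_{F'}$ has mean at most $25$.

Let $\kappa^2$ be the sum of the squared lengths of the cut intervals. There are at most $4m$ of them, and the interval containing a fixed point has mean squared length $O(M^{-2})$. Also $E\kappa^2\le E\ell_A^2\le2/M$. Together, these bounds give $E\kappa^2=O(2^{a_0}/M^2)$.

Now expand $\sum f_{FF'}\mu(F\times F')$ into products of pieces. By the Cauchy–Schwarz inequality, the products $R$ with a given pair of types contribute at most $\Gamma(\sum_R\mu(R)^2)^{1/2}$. For types $(a,b)$, the square root is at most $\|\mu\|_{a,b}$.

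For types $(*,b)$, the products are disjoint subsets of rectangles $e=D\times D'$, with $D$ cut and $D'\in\mathcal D'_b$. Since $Q$ is nonnegative,

$$\sum_{R\subset e}|\mu(R)|\le Q(e)+\lambda(e)\le|\mu(e)|+2\lambda(e).$$

The square root is therefore at most $\|\mu\|_{A,b}+2\kappa\ell'_b$. Types $(a,*)$ are symmetric, and $(*,*)$ obeys the bound for $(*,A)$. Summing over the types, we obtain

$$\gamma\le\Gamma\Big(4\sum_{a,b}\|\mu\|_{a,b}+\Lambda\Big),\qquad \Lambda:=4\kappa\sum_b\ell'_b+2\kappa'\sum_a\ell_a .$$

The moment bounds give $E\Lambda=O(1/M)$. For large $C_2$, with probability at least $0.98$ we have both $\Gamma\le50$ and $\Lambda\le\gamma/100$. Then $\sum_{a,b}\|\mu\|_{a,b}\ge\gamma/400$. This implies Equation (A2), because $\sum_\rho(\rho+1)2^{-\rho/16}<\infty$.

*The test and its cost.* For each pair $a,b$, apply the test of Section 2.3 with parameters $\beta_\rho$ and $\tilde\gamma_\rho$. Take the majority over $O(\rho+1)$ batches, so that the error probability is at most $2^{-\rho}/100$. Reject if some pair rejects. By Equations (A1) and (A2), the total error probability is below $1/4$ in both cases of the lemma.

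Since $2^{-a_0-\rho/2}\ge1/M\ge c\gamma$, we have $\tilde\gamma_\rho=O(\beta_\rho)$. Since also $2^{-a_0}\le1/m+1/M$, the batch size required by Equation (4) is

$$O(\beta_\rho/\tilde\gamma_\rho^2)=O(2^{-a_0}\gamma^{-2}2^{-\rho/4})=O(N2^{-\rho/4}).$$

These sizes, with their repetitions and the pivot batch, sum to $O(N)$.

A point is located in $\mathcal D_a\times\mathcal D'_b$ by $a+b\le2\log m+\rho$ comparisons. When $Q=\lambda$, all these searches cost $O(N\log m)$ on average. Sorting the pivots costs

$$O(M\log M)=O(M\log m+M^2/m)=O(N\log m).$$

This proves the lemma. □
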